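\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\st}{\star}

\begin{document}

\title{Simulating quasi-stationary laws and twisted kernels:\\ exact algorithms and rare paths in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The principal eigen-quantities of a non-negative integral kernel are usually approximated by particle methods, which are biased at finite population size. We show that the associated distributions can be simulated exactly. The inputs are a simulator of the killed chain that flags regenerations, and a bound $\kappa$ expressing that the principal eigen-value is isolated. From these we sample the quasi-stationary distribution and the twisted chain in expected time polynomial in $\kappa$. The state space is general, and neither reversibility nor uniform mixing is assumed. We then consider a Markov chain conditioned on a large deviation of an additive functional over $m$ steps. Without knowing the tilting parameter, the eigen-value or the eigen-function, we sample exactly from the conditional law in expected time $O(m)$. Estimating the probability of the conditioning event within a constant factor requires order $m^2$ simulations, and we attain that order with an unbiased estimator.

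\medskip\noindent
Keywords: perfect simulation, quasi-stationary distributions, Doob transform, rare events, Bernoulli factories
\end{abstract}

\section{Introduction}

Let $M$ be a Markov kernel on a space $\mathsf X$, let $G\ge0$ be bounded, and put $Q(x,dy):=G(x)M(x,dy)$. The principal eigen-value $\lambda_\st$, eigen-function $h_\st$ and eigen-measure $\eta_\st$ satisfy
\[
Q(h_\st)=\lambda_\st h_\st,\qquad \eta_\st Q=\lambda_\st\eta_\st ,
\]
and determine the twisted kernel
\[
P_\st(x,dy):=\frac{Q(x,dy)h_\st(y)}{\lambda_\st h_\st(x)} .
\]
If $G$ is a survival probability, $\eta_\st$ is the quasi-stationary distribution and $P_\st$ drives the chain conditioned never to die. If $G=e^{\alpha U}$ for the right $\alpha$, then $P_\st$ describes the chain conditioned on a large deviation of $\sum_pU(X_p)$, in the limit of a long horizon \citep{CT}. It is also the only asymptotically efficient importance kernel in the class studied by \citet{BNS}. In these problems one wants to draw from a law whose definition involves an intractable eigen-problem.

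Interacting particle approximations of $\lambda_\st$ and $\eta_\st$ were analyzed by \citet{DM}. \citet{WK} added a backward recursion which approximates $h_\st$ and gives a random kernel close to $P_\st$. They assume that $Q$ has a density bounded above and below, and they obtain errors of order $N^{-1/2}$ from $N$ particles and $N^2$ operations per step. Their bound for paths of length $m$ holds on finite spaces and needs $N\gg m$. They leave open the removal of the density bounds, the determination of $\alpha$, and the variance of the rare-event estimator. Later work treats particle approximations on non-compact spaces \citep{CDM,Lyap}, logarithmically efficient estimation of tail probabilities \citep{CL}, and approximate sampling given a rare event \citep{BL}.

For stationary distributions, exact sampling is well developed \citep{AGT,PW}. For quasi-stationary distributions, \citet{GT} give a perfect sampler on finite state spaces. Finite-horizon Feynman--Kac laws were treated by \citet{ACDR} and by \citet{LDL}, who obtain exact paths in expected time $O(m^2)$ under regularity assumptions. \citet{KLSV} obtain unbiased estimates at cost $O(m\log m)$ under strong mixing. Sums of independent integer variables with known laws can be conditioned exactly and efficiently \citep{Dev,AD}. These results do not cover the eigen-problem on a general space, or linear-time conditioning of a general chain on a tail event.

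The paper makes three contributions.
\begin{itemize}
\item We sample exactly from $\eta_\st$ and $P_\st$, and estimate $\lambda_\st$, $\log\lambda_\st$ and $h_\st$ without bias, in polynomial expected time (Theorem \ref{thm:main}). The assumption holds whenever $\lambda_\st^{-n}Q^n$ tends to a rank-one kernel and an accessible regeneration can be observed. Hard killing and non-compact spaces are allowed.
\item We simulate the efficient importance kernel exactly from the level of the deviation, although its parameter $\alpha$ is the unknown root of a second equation (Theorem \ref{thm:alpha}).
\item We sample exactly from the law of $m$ steps of the chain given the rare event itself, which is the zero-variance importance distribution, in expected time $O(m)$ (Theorem \ref{thm:cond}). This is the order of the time needed to write down the path. We also find the optimal order of the cost of estimating the probability of the event (Corollary \ref{cor:est}).
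\end{itemize}

Our basic tools are Bernoulli factories \citep{KO,NP,Hub}. These need bounds that hold with certainty, whereas a Monte Carlo estimate of $\lambda_\st$ is accurate only with high probability. We therefore work with the \emph{expectation} of a pilot estimate. This is a deterministic number which is certainly accurate. It is never computed, but each new run of the pilot estimates it without bias, and that is enough to expand the eigen-value equation around it. Linear cost for conditioned paths rests on a second observation: among the overlapping windows of one twisted trajectory, about $\sqrt m$ end at the required level.

\subsection{Organization of the paper}
Section \ref{sec:eig} gives the assumptions and a regenerative form of the eigen-quantities. Section \ref{sec:app} sets up the applications. The algorithms and main results are in Section \ref{sec:alg}. Section \ref{sec:ex} checks the assumptions in examples, and Section \ref{sec:disc} discusses limitations. The longer proofs are in the appendix.

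\section{The eigen-problem}\label{sec:eig}

\subsection{Notation and assumptions}
Let $\mathsf X$ be a measurable space and $\mathcal L$ the space of bounded measurable functions with the supremum norm. Write $(f\otimes\mu)(x,dy):=f(x)\mu(dy)$. After scaling we may take $G\le1$, and $G$ may vanish. Let $\lambda_\st$ be the spectral radius of $Q$ on $\mathcal L$.

We are given a splitting $Q=s\otimes\nu+R$, with $s\ge0$, $\nu$ a probability measure and $R$ a non-negative kernel. We access it by drawing from $\nu$ and by calling a \emph{split simulator}. On input $x$ the simulator answers ``regenerate'' with probability $s(x)$, returns a state in $dy$ with probability $R(x,dy)$, and answers ``killed'' otherwise. Our assumption is:
\begin{itemize}
\item[\textbf{(S)}] $\lambda_\st>0$, and for a known $\kappa\ge2$,
\[
\sum_{n\ge0}\lambda_\st^{-n-1}R^n(1)(x)\le\kappa,\qquad x\in\mathsf X .
\]
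\end{itemize}

The \emph{cost} of a procedure is its expected number of simulator calls, draws from $\nu$, uniform variates, evaluations of given functions and elementary operations on real numbers. Subroutines always use fresh randomness, so costs combine by Wald's identity.

A \emph{$p$-coin} is a procedure returning a Bernoulli($p$) variable. An \emph{estimator} of a number is a procedure whose output has that number as its mean. It has \emph{bound} $u$ if the output lies in $[-u,u]$. A \emph{sampler} for a measure $\mathsf m$ of mass at most one returns a point of $A$ with probability $\mathsf m(A)$ and otherwise fails. Repeating it until it succeeds gives an exact draw from $\mathsf m/\mathsf m(1)$, and multiplies the cost by $1/\mathsf m(1)$. To \emph{thin by} $f$ is to keep the output $\omega$ with probability $f(\omega)$.

\subsection{Regenerative form of the eigen-quantities}
For a finite path $\omega=(x_0,\dots,x_n)$, let $\tau=\tau(\omega):=n+1$ be its length and $\bar\omega:=x_n$ its last state. On the set of all finite paths define
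\[
\mathsf R_\mu(d\omega):=\mu(dx_0)R(x_0,dx_1)\cdots R(x_{n-1},dx_n),
\]
and write $\mathsf R_x$ when $\mu=\delta_x$. Put
\[
\beta_\st:=-\log\lambda_\st\in[0,\log\kappa],\qquad \gamma:=\frac1{12\kappa}.
\]
The following representation is classical \citep{Num,GD}. Both propositions are proved in the appendix.

\begin{prop}\label{prop:rep}
Assume \textbf{(S)}. Then
\begin{equation}\label{eq:res}
\sum_{n\ge0}e^{\beta n}R^n(1)\le2\kappa\qquad\text{for all }\beta\le\beta_\st+4\gamma .
\end{equation}
Up to scaling, the only bounded eigen-function and finite eigen-measure for $\lambda_\st$ are
\[
h_\st:=\sum_{n\ge0}\lambda_\st^{-n-1}R^n(s),\qquad \eta_\st\propto\sum_{n\ge0}\lambda_\st^{-n-1}\nu R^n .
\]
We have $h_\st\le\kappa$ and $\nu(h_\st)=1$. If $h_\st(x)>0$, the chain with kernel $P_\st$ started at $x$ is the concatenation of a path with law $\lambda_\st^{-\tau}s(\bar\omega)\mathsf R_x(d\omega)/h_\st(x)$ and of independent cycles with law
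\[
\mathsf C(d\omega):=\lambda_\st^{-\tau}s(\bar\omega)\mathsf R_\nu(d\omega).
\]
\end{prop}

We normalize $\eta_\st$ to be a probability measure, and write $\pi_\st\propto h_\st\eta_\st$ for the invariant law of $P_\st$. By \eqref{eq:res}, $\int e^{4\gamma\tau}d\mathsf C\le4\kappa^2$.

The next result shows that the conclusion of a multiplicative ergodic theorem already implies \textbf{(S)}.

\begin{prop}\label{prop:met}
Suppose $\lambda_\st>0$ and $\lambda_\st^{-n}Q^n\to h\otimes\eta$ in operator norm, where $\eta$ is a probability measure and $\eta(s)\nu(h)>0$. Then the bound in \textbf{(S)} holds for some finite $\kappa$.
\end{prop}

\begin{rem}\label{rem:V}
Weighted norms reduce to this setting. If $V\ge1$ and $Q(V)\le bV$, the kernel $Q(x,dy)V(y)/(bV(x))$ is sub-Markov. It has the same twisted kernel as $Q$, eigen-value $\lambda_\st/b$ and eigen-measure proportional to $V\eta_\st$, where now $\lambda_\st$ is the spectral radius in the weighted norm. If this kernel has a split simulator and satisfies \textbf{(S)}, our results apply to it, and thinning by $1/V$ recovers $\eta_\st$.
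\end{rem}

\section{Applications}\label{sec:app}

\subsection{Conditioning on a tail event}\label{sec:tail}
Let $\mathbb P_x$ be the law of the chain with kernel $M$ started at $x$. For $U:\mathsf X\to[-1,1]$ and $\delta\in(-1,1)$ put
\[
S_m:=\sum_{p=1}^m\bigl(U(X_p)-\delta\bigr),\qquad \pi_m(\delta):=\mathbb P_x(S_m>0).
\]
We want to draw $(X_0,\dots,X_m)$ from $\mathbb P_x(\,\cdot\mid S_m>0)$. Plain rejection takes exponential time.

Choose a finite function $V\ge1$ and a number $b$ with $M(V)\le bV$. The choice $V=1$, $b=1$ covers the setting of \citet{WK}. Suppose that we have a split simulator for
\[
K(x,dy):=\frac{M(x,dy)V(y)}{bV(x)}=s(x)\nu(dy)+R(x,dy).
\]
In this application $s$, $R$ and $\mathsf R_\mu$ refer to $K$. For $\alpha\ge0$, the kernel $Q_\alpha(x,dy):=e^{\alpha(U(x)-1)}K(x,dy)$ inherits a split simulator by extra killing. Let $\lambda_\alpha$, $h_\alpha$, $\mathsf C_\alpha$ and $P_\st^\alpha$ be its eigen-value, eigen-function, cycle law and twisted kernel. Then
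\[
\Lambda_\st(\alpha):=\log\lambda_\alpha+\alpha+\log b
\]
is the logarithm of the principal eigen-value of $e^{\alpha U}M$. For a path $\omega=(x_0,\dots,x_n)$ let $\Sigma(\omega):=\sum_{p=0}^n(U(x_p)-\delta)$, so that $|\Sigma|\le2\tau$. We assume:
\begin{itemize}
\item[\textbf{(R)}] Constants $0<\alpha_-<\alpha_+$, $\kappa$, $\sigma>0$ and $\ell\in\mathbb N$ are known such that $\Lambda_\st'(\alpha_\st)=\delta$ for some $\alpha_\st\in[\alpha_-,\alpha_+]$. For every $\alpha$ in this interval, $Q_\alpha$ satisfies \textbf{(S)} with constant $\kappa$, and
\[
\mathsf C_\alpha(\tau=\ell)\,\mathrm{Var}_{\mathsf C_\alpha}(\Sigma\mid\tau=\ell)\ge\sigma .
\]
\end{itemize}
The last condition says that the length of a cycle does not determine its sum. Differentiability of $\Lambda_\st$ and uniqueness of $\alpha_\st$ follow from the other conditions, as shown in Appendix \ref{app:alpha}. No lattice or non-lattice condition is imposed on $U$.

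\subsection{Absorbed chains and optimal control}
For an absorbed chain on a countable space, fix a state $o$ and take $\nu=\delta_o$ and $s=Q(\cdot,\{o\})$. An ordinary simulator of the chain is then a split simulator. The conditions of \citet{CV} for uniform convergence to a quasi-stationary law imply the hypothesis of Proposition \ref{prop:met} whenever that law charges $o$.

In the average-cost control problem with state cost $U$ and a Kullback--Leibler penalty relative to $M$, take $Q=e^{-U}M$. The Bellman equation is solved with average cost $-\log\lambda_\st$ and optimal dynamics $P_\st$ \citep[Proposition 2]{WK}. Theorem \ref{thm:main} below estimates this cost without bias and generates these dynamics exactly.

\section{Exact simulation of the eigen-quantities and of rare paths}\label{sec:alg}

\subsection{The algorithm}
Let $\mathcal T_\mu(\beta)$ be the branching process whose root has law $\mu$, and in which the children of an individual at $x$ form a Poisson process with intensity $e^\beta R(x,\cdot)$. We identify each individual with its ancestral path. By \eqref{eq:res}, the expected total size is at most $2\kappa$ when $\beta\le\beta_\st+4\gamma$. By Proposition \ref{prop:rep}, $\beta_\st$ solves
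\begin{equation}\label{eq:F}
F(\beta)=1,\qquad\text{where } F(\beta):=\int e^{\beta\tau}s(\bar\omega)\,\mathsf R_\nu(d\omega).
\end{equation}
Below, $\mu$ is $\nu$ or a point mass, and $B:=B_0\kappa^3$, where $B_0$ is the absolute constant of Lemma \ref{lem:root}.

\begin{alg}[Sampling a weighted path]\label{alg:one}\
\begin{enumerate}
\item \emph{Pilot.} Let $\hat\beta$ be the procedure of Lemma \ref{lem:pilot} with accuracy $B^{-12}$. Put $\beta_0:=\E\hat\beta$ and $\beta_1:=\beta_0+3\gamma$. These numbers are used only through fresh runs of $\hat\beta$.
\item \emph{Branching and selection.} Grow $\mathcal T_\mu(\beta_1)$. Select an individual $\omega$ by Lemma \ref{lem:palm} with $D(\omega)=2\kappa\tau$, and thin by $e^{\beta_1}/(2\kappa)$.
\item \emph{Correction.} Thin by $\gamma\tau e^{-\gamma\tau}$ and then by $e^{-(\gamma-y_\st)\tau}$, where $y_\st:=\beta_\st-\beta_0$. The second coin uses the estimator of $y_\st$ from Lemma \ref{lem:root}, which calls independent runs of step 2 with $\mu=\nu$.
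\end{enumerate}
\end{alg}

\begin{prop}\label{prop:path}
Under \textbf{(S)}, Algorithm \ref{alg:one} can be implemented at cost $\kappa^{O(1)}$, and it is a sampler for
\begin{equation}\label{eq:path}
c\,e^{\gamma\tau}\lambda_\st^{-\tau}\,\mathsf R_\mu(d\omega),\qquad c:=\frac{\gamma}{16\kappa^2}.
\end{equation}
Moreover $\beta_\st$ has an estimator with bound $\gamma+\log\kappa$ and cost $\kappa^{O(1)}$.
\end{prop}

\begin{thm}\label{thm:main}
There is an absolute constant $a$ such that, under \textbf{(S)}, the following can be generated from the split simulator, draws from $\nu$ and the number $\kappa$.
\begin{enumerate}
\item Exact draws from $\eta_\st$ and from $\pi_\st$, each at cost at most $\kappa^a$.
\item A $\lambda_\st$-coin, a $c\,h_\st(x)$-coin for any $x$, and a bounded unbiased estimate of $\log\lambda_\st$, each at cost at most $\kappa^a$.
\item An exact path of $m$ steps of $P_\st$ from any $x$ with $h_\st(x)>0$, at cost at most $\kappa^a(m+1/h_\st(x))$.
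\end{enumerate}
\end{thm}

\begin{proof}
Thin \eqref{eq:path} by $e^{-\gamma\tau}$ to get a sampler for $c\lambda_\st^{-\tau}\mathsf R_\mu$. For $\mu=\nu$ it succeeds with probability at least $c$, and given success $\bar\omega$ has law $\eta_\st$. One simulator call from that state avoids killing with probability $\eta_\st Q(1)=\lambda_\st$.

Thin further by $s(\bar\omega)$, using one simulator call. For $\mu=\delta_x$ the success probability is now $c\,h_\st(x)$, and the output given success is the initial piece in Proposition \ref{prop:rep}. For $\mu=\nu$ the success probability is $c$, and the output is a cycle. At most $m$ cycles are needed for part 3.

Thinning a draw $x$ from $\eta_\st$ by $c\,h_\st(x)$ gives $\pi_\st$, with success probability $c\,\eta_\st(h_\st)\ge c/\kappa$. The estimator of $\log\lambda_\st=-\beta_\st$ is in Proposition \ref{prop:path}.
\end{proof}

\begin{rem}\label{rem:need}
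Some prior information such as $\kappa$ is necessary. On $\{0,1,2,\dots\}$ take $\nu=\delta_0$ and $s=1/4$. If $R=0$ then $\eta_\st=\delta_0$. Now give $R$ the two entries $R(0,\{j\})=\epsilon$ and $R(j,\{j\})=1/2$. Then $\lambda_\st>1/2$, so \textbf{(S)} holds for some $\kappa$, and $\eta_\st\{0\}=1/(4\lambda_\st)<1/2$. An algorithm that halts almost surely on the first kernel has the same output on the second with probability near one, if $j$ is large and $\epsilon$ is small. It cannot be exact for all these kernels.
\end{rem}

\subsection{Properties of the subroutines}

\subsubsection*{Operations on coins}
We use the following theorem of \citet[Theorem 1]{Hub}. Given $L>1$, $\epsilon\in(0,1)$ and a $p$-coin with $Lp\le1-\epsilon$, one can produce an $Lp$-coin using on average at most $9.5L/\epsilon$ flips. The algorithm makes $O(1)$ other operations per flip. The next lemma collects standard consequences and companions. Part (b) is the Poisson coin of \citet{BPR}, and part (c) is Proposition 1 of \citet{LDL}.

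\begin{lem}\label{lem:coin}\
\begin{enumerate}
\item[(a)] If $z$ has an estimator with bound $u$, and $|z|\le\epsilon u$ for a known $\epsilon\in(0,1]$, then $z$ has an estimator with bound $8\epsilon u$ which makes $O(\epsilon^{-2})$ calls on average.
\item[(b)] If $z$ has an estimator with values in $[0,u]$, an $e^{-z}$-coin needs $u$ calls on average.
\item[(c)] From a $p$-coin with $p\ge1/2$, a $1/(4p)$-coin needs $O(1)$ flips on average.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We may assume $\epsilon\le1/8$. One call gives a $(1+z/u)/2$-coin. Multiply its probability by $2(1-2\epsilon)$, noting that the product is at most $1-\epsilon$. The complementary coin has probability $2\epsilon-(1-2\epsilon)z/u\le3\epsilon$. Multiply this by $1/(6\epsilon)$ and call the outcome $I$. Each multiplication takes $O(1/\epsilon)$ flips. Return $u(2\epsilon-6\epsilon I)/(1-2\epsilon)$.

(b) Flip a Poisson($u$) number of $z/u$-coins, and return one if all of them give zero.

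(c) Choose $k\ge0$ with probability $\frac14(\frac34)^k$. Return one if $k$ coins of probability $\frac43(1-p)\le\frac23$ all give one. This has probability $\frac14\sum_k(1-p)^k$.
\end{proof}

\subsubsection*{Selection without bias}
Choosing a point from a random collection does not reproduce the mean measure of the collection, because the normalization is random. The next lemma removes this effect. Weighting by a reciprocal count goes back to \citet{KLM}, and \citet{LDL} combine conditional particle systems with factories for a similar purpose.

\begin{lem}\label{lem:palm}
Let $\Xi$ be a random finite sum of weighted point masses, with mean measure $\mathsf m$. Suppose we can simulate $\Xi$, and variables $Y_\omega\ge0$ such that for all measurable $\Psi\ge0$,
\begin{equation}\label{eq:palm}
\E\int\Xi(d\omega)\,\Psi(\omega,\Xi(1))=\int\mathsf m(d\omega)\,\E\Psi(\omega,Y_\omega).
\end{equation}
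Let $D>0$ be a computable function with $\E Y_\omega\le D(\omega)$. Then there is a sampler for $\mathsf m(d\omega)/(4D(\omega))$. It draws $\Xi$ once, selects at most one point $\omega$, and then draws on average $O(1)$ copies of $Y_\omega$. The law of the selected point is at most $\mathsf m/D$.
\end{lem}

\begin{proof}
Select each point $\omega$ of $\Xi$ with probability equal to its weight divided by $\Xi(1)+D(\omega)$, and fail with the remaining probability. By \eqref{eq:palm} the selected point has law
\[
\frac{p(\omega)}{D(\omega)}\,\mathsf m(d\omega),\qquad p(\omega):=\E\frac{D(\omega)}{Y_\omega+D(\omega)}.
\]
Jensen's inequality gives $p(\omega)\ge1/2$, and one copy of $Y_\omega$ gives a $p(\omega)$-coin. Thin by $1/(4p(\omega))$ using Lemma \ref{lem:coin}(c).
\end{proof}

\subsubsection*{Exact solution of an equation}
\begin{lem}\label{lem:pilot}
Under \textbf{(S)}, for $0<\epsilon\le\gamma$ there is a procedure of cost $(\kappa/\epsilon)^{O(1)}$ returning $\hat\beta\in[0,\log\kappa]$ with $\E|\hat\beta-\beta_\st|\le\epsilon$.
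\end{lem}

The last ingredient is an implicit function theorem for bounded estimators. Unbiased estimators of roots can be obtained by multilevel randomization \citep{BG}, but those are unbounded and do not give coins. \citet{NP} simulate known analytic functions of a single coin. Here there are infinitely many unknown coefficients, and the cost must be polynomial. We use the maximum norm on $\mathbb R^d$, and $|\mathbf k|$ is the degree of a multi-index.

\begin{lem}\label{lem:root}
There is an absolute constant $B_0\ge200$ with the following property. Let $B\ge B_0$, $d\in\{1,2\}$, and let $H(y)=\sum_{\mathbf k}a_{\mathbf k}y^{\mathbf k}$ be a power series from $\mathbb R^d$ to $\mathbb R^d$. Suppose that:
\begin{enumerate}
\item each coordinate of $a_{\mathbf k}$ has an estimator with bound $B^{|\mathbf k|+1}$ and cost at most $(1+|\mathbf k|)t$, where $t\ge1$;
\item $H(y_\st)=0$ for some $y_\st$ with $|y_\st|\le B^{-12}$;
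\item $H'(y_\st)$ is invertible, and the entries of its inverse lie in $[-B,B]$.
\end{enumerate}
Then each coordinate of $y_\st$ has an estimator with bound $B^{-5}$ and cost $B^{O(1)}t$.
\end{lem}

\subsection{The efficient kernel and the conditioned chain}
We return to the setting of Section \ref{sec:tail}. The algorithms below use only the simulator for $K$, draws from $\nu$, the functions $U$ and $V$, the numbers $\delta$ and $b$, and the constants in \textbf{(R)}.

\begin{thm}\label{thm:alpha}
Assume \textbf{(R)}. Then $\alpha_\st$ has an estimator with values in $[\alpha_-/2,2\alpha_+]$ and cost at most $C$. All conclusions of Proposition \ref{prop:path} and Theorem \ref{thm:main} hold for $Q_{\alpha_\st}$, with costs multiplied by $C$. In particular $P_\st^{\alpha_\st}$ can be simulated exactly. Here $C$ depends only on the constants in \textbf{(R)}.
\end{thm}

Under $P_\st^{\alpha_\st}$ the sum $S_m$ fluctuates on the scale $\sqrt m$, whereas under the conditional law it is of order one. Rejection from the twisted chain therefore costs order $m^{3/2}$. We avoid this by using one set of cycles for $m$ proposals. Define
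\[
\theta(\alpha):=\alpha\delta-\Lambda_\st(\alpha)+\log b,\qquad
\mathsf T_\mu(d\omega):=e^{\alpha_\st\Sigma+\theta(\alpha_\st)\tau}\,\mathsf R_\mu(d\omega),\qquad
w(t):=e^{-\alpha_-t/2}\,\I[t>0].
\]
Since $e^{\alpha\Sigma+\theta(\alpha)\tau}=\lambda_\alpha^{-\tau}\prod_pe^{\alpha(U(x_p)-1)}$, we have
\begin{equation}\label{eq:cyc}
\mathsf C_\alpha(d\omega)=e^{\alpha\Sigma+\theta(\alpha)\tau}s(\bar\omega)\,\mathsf R_\nu(d\omega).
\end{equation}
Let $C_1\ge1$ be the constant in Lemma \ref{lem:window} of the appendix, which is computable from the constants in \textbf{(R)}. Put $c_1:=(c\gamma)^2/(4C_1)$.

\begin{alg}[Sampling the conditioned chain]\label{alg:two}
Repeat the following trial until it succeeds. Perform step 1 or step 2, with probability $1/2$ each, and then step 3.
\begin{enumerate}
\item \emph{Paths without regeneration.} Run a sampler for $c_1\sqrt m\,w(S_m)\I[\tau=m+1]\,\mathsf T_x$.
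\item \emph{Paths with regeneration.}
\begin{enumerate}
\item Draw an initial piece $\omega'$ from $c\gamma\,\tau\,s(\bar\omega)\mathsf T_x(d\omega)$ and a final piece $\omega''$ from $c\gamma\,\tau\,\mathsf T_\nu(d\omega)$. Let their lengths be $\tau'$ and $\tau''$. Put $n:=m+1-\tau'-\tau''$, and fail if $n<0$.
\item Draw independent cycles $\xi_1,\dots,\xi_{2m}$ from $\mathsf C_{\alpha_\st}$. For $0\le i<m$, window $i$ is the run $(\xi_{i+1},\dots,\xi_{i+k})$, $k\ge0$, of total length exactly $n$, if there is one. Its weight is $w(S_m)$, evaluated on the concatenated path $\omega'\xi_{i+1}\cdots\xi_{i+k}\omega''$.
\item Select a window by Lemma \ref{lem:palm} with $D=C_1\sqrt m\,\tau'\tau''$, and keep its path.
\end{enumerate}
\item \emph{Correction.} Thin by $e^{-(\alpha_\st-\alpha_-/2)S_m}/V(X_m)$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:cond}
Assume \textbf{(R)} and fix $x$ with $h_{\alpha_\st}(x)>0$. For every $m$ with $\pi_m(\delta)>0$, the output of Algorithm \ref{alg:two} has exactly the law of $(X_0,\dots,X_m)$ under $\mathbb P_x(\,\cdot\mid S_m>0)$. Its cost is at most $Cm$, where $C$ does not depend on $m$.
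\end{thm}

Sampling the rare event is thus strictly cheaper than estimating its probability:

\begin{cor}\label{cor:est}
Under the same assumptions, $\pi_m(\delta)$ has a non-negative unbiased estimator of cost $O(m^2)$ whose relative variance is bounded in $m$. Conversely, there are constants in \textbf{(R)} for which any procedure with the same inputs that finds $\pi_m(\delta)$ within a factor two, with probability $3/4$ on every instance, has worst-case cost of order at least $m^2$.
\end{cor}

\section{Examples}\label{sec:ex}

\subsection{Kernels with bounded densities}
Assumption \textbf{(H)} of \citet{WK} is that $Q(x,dy)=q(x,y)\nu(dy)$ with $0<\epsilon^-\le q\le\epsilon^+$. Their algorithm samples from $M$ and evaluates $G$ and $q$. These operations give a split simulator, by the device of \citet{MTY}. Scale so that $\epsilon^+=1$ and take $s=\epsilon^-$. Kill with probability $1-G(x)$. Otherwise draw $y$ from $M(x,\cdot)$ and answer ``regenerate'' with probability $\epsilon^-/q(x,y)$. Given that answer $y$ has law $\nu$, so repetition also supplies draws from $\nu$.

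Here $R\le(1-\epsilon^-)Q$ and $\lambda_\st\ge\epsilon^-$. Also $Q^n(1)\le\inf Q^n(1)/\epsilon^-\le\lambda_\st^n/\epsilon^-$. Hence \textbf{(S)} holds with $\kappa=2\vee(\epsilon^+/\epsilon^-)^3$.

If $M$ satisfies \textbf{(H)}, take $V=1$ and $b=1$. The same argument gives \textbf{(S)} for $Q_\alpha$, uniformly for bounded $\alpha$. The variance condition holds with $\ell=1$ and $\sigma=e^{-2\alpha_+}\epsilon^-\mathrm{Var}_\nu(U)$. So if $U$ is not $\nu$-a.e.\ constant, \textbf{(R)} holds whenever $\Lambda_\st'(\alpha)=\delta$ has a positive solution.

\subsection{A Gaussian autoregression on the whole line}
Let $M(x,\cdot)=\mathcal N(x/2,1)$ and $U(x)=(-1)\vee(x\wedge1)$. \citet{WK} truncate this chain to a bounded interval to obtain \textbf{(H)}. Truncation is not needed here. With $V(x)=e^{x^2/4}$ and $b=\sqrt2$,
\[
K(x,\cdot)=e^{-x^2/8}\,\mathcal N(x,2).
\]
Let $\nu$ be uniform on $[-1,1]$, and let $s(x)>0$ be twice the minimum of the density of $K(x,\cdot)$ on that interval.

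The map $x\mapsto K(x,\cdot)$ is continuous in total variation and vanishes at infinity, so each $Q_\alpha$ is compact on $\mathcal L$. Its density is positive. By Jentzsch's theorem its spectral radius is a simple, strictly dominant eigen-value with positive eigen-function, so Proposition \ref{prop:met} applies.

If \textbf{(S)} holds at $\alpha$ and $|\alpha'-\alpha|\le\gamma$, the residual kernel and the eigen-value each change by a factor at most $e^{2\gamma}$. Then \eqref{eq:res} gives \textbf{(S)} at $\alpha'$ with constant $4\kappa^2$. Thus one constant serves on any compact interval. The variance condition holds with $\ell=1$. Finally $\Lambda_\st'(0)=0$ by symmetry, and paths staying in $[1,2]$ show that $\Lambda_\st(\alpha)-\alpha$ is bounded below. Hence \textbf{(R)} holds, and Theorem \ref{thm:cond} applies, for every $\delta\in(0,1)$.

\section{Discussion}\label{sec:disc}
We have shown that an isolated principal eigen-value and an observable regeneration suffice for exact simulation of quasi-stationary and twisted laws. With a non-degeneracy condition, they also suffice to simulate large deviation paths in linear time.

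These are complexity results. We have not optimized the exponent in Theorem \ref{thm:main}, the value given by the proof is large, and we report no numerical experiments. Finding the best exponent, and a version that competes with particle methods in practice, are open problems. Exactness also depends on the supplied constants being valid, and Remark \ref{rem:need} shows that some condition of this kind cannot be avoided.

It would be natural to condition on several additive functionals at once. The restriction on $d$ in Lemma \ref{lem:root} is only for convenience, but our count of windows is specific to one constraint.

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:eig}}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
Put $v:=\sum_n\lambda_\st^{-n}R^n(1)$. Then $1\le v\le\kappa$ and $\lambda_\st^{-1}R(v)=v-1$. Since $e^{4\gamma}\le1+1/(2\kappa)$, for $\beta\le\beta_\st+4\gamma$ we have
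\[
e^\beta R(v)\le\Bigl(1+\frac1{2\kappa}\Bigr)(v-1)\le v-\frac12 .
\]
Iterating gives $\sum_ne^{\beta n}R^n(1)\le2v$, which proves \eqref{eq:res}. In particular $R$ has spectral radius less than $\lambda_\st$, and $h_\st=(\lambda_\st-R)^{-1}s\le\kappa$.

We have $\lambda_\st-Q=(\lambda_\st-R)(Id-h_\st\otimes\nu)$. The spectral radius of a positive operator belongs to its spectrum, so the second factor is not invertible. This forces $\nu(h_\st)=1$. The equations $Q(f)=\lambda_\st f$ and $\eta Q=\lambda_\st\eta$ are equivalent to $f=\nu(f)h_\st$ and $\eta=\eta(s)\nu(\lambda_\st-R)^{-1}$. This gives existence and uniqueness.

Finally, on $\{h_\st>0\}$,
\[
P_\st(x,dy)=\frac{s(x)}{\lambda_\st h_\st(x)}\,h_\st(y)\nu(dy)+\frac{R(x,dy)h_\st(y)}{\lambda_\st h_\st(x)} .
\]
Cut the chain at the transitions that use the first term. Within each piece the factors $h_\st$ telescope, which gives the stated laws. Both have mass one.
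\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:met}]
Scale so that $\lambda_\st=1$. The hypothesis implies $h\ge0$, $Q(h)=h$ and $\eta(h)=1$. Let $\epsilon_k$ be the norm of $Q^k-h\otimes\eta$, and let $C:=\sup_n\|Q^n(1)\|$. The functions $R^n(h)$ decrease to a limit $u$, and $u=R^k(u)\le Q^k(u)\to\eta(u)h$. Hence
\[
\eta(u)=\eta R(u)\le\eta(u)\,\eta R(h)=\eta(u)\bigl(1-\eta(s)\nu(h)\bigr),
\]
so $\eta R^n(h)\to\eta(u)=0$. Now
\[
R^{n+2k}(1)\le Q^kR^nQ^k(1)\le\|h\|\,\eta R^n(h)+(\|h\|+C)\epsilon_k .
\]
This is less than $1/2$ for suitable $n$ and $k$, so $\sum_n\|R^n(1)\|<\infty$.
\end{proof}

\subsection{Auxiliary results and proof of Proposition \ref{prop:path}}

Let $\beta\le\beta_\st+4\gamma$, so that $e^\beta\le2\kappa$. Let $\Xi$ put unit mass on the ancestral path of each individual of $\mathcal T_\mu(\beta)$. Mecke's formula says that a Poisson process, seen from one of its points, is that point together with an independent copy of the process. Applying it at each generation along a path $\omega=(x_0,\dots,x_n)$ gives \eqref{eq:palm} with
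\begin{equation}\label{eq:tree}
\mathsf m(d\omega)=e^{\beta(\tau-1)}\mathsf R_\mu(d\omega),\qquad Y_\omega=\sum_{p=0}^n|\mathcal T_{x_p}(\beta)| .
\end{equation}
Here the trees are independent, and $|\cdot|$ counts individuals including the root. By \eqref{eq:res}, $\mathsf m(1)\le2\kappa$ and $\E Y_\omega\le2\kappa\tau$. Also $\int\tau\,d\mathsf m=\sum_{j,k\ge0}\mu(e^\beta R)^{j+k}(1)\le(2\kappa)^2$. Therefore
\begin{equation}\label{eq:second}
\E|\mathcal T_\mu(\beta)|^2=\int\mathsf m(d\omega)\,\E Y_\omega\le(2\kappa)^3 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
For a given real $\beta$, grow $\mathcal T_\nu(\beta)$ by letting each individual call the simulator a Poisson($e^\beta$) number of times. The returned states are its children. The total number $Z_\beta$ of answers ``regenerate'' has mean $F(\beta)$.

Suppose $\beta\le\beta_\st+4\gamma$. Given the tree, $Z_\beta$ is Poisson with mean at most $2\kappa|\mathcal T_\nu(\beta)|$. So $\E Z_\beta^2=O(\kappa^5)$ by \eqref{eq:second}, and $Z_\beta$ costs $O(\kappa^2)$.

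Visit $\beta=0,\epsilon/4,2\epsilon/4,\dots$ in turn, average $N$ copies of $Z_\beta$, and stop at the first $\beta$ where the average exceeds one. Return $\beta\wedge\log\kappa$. Abort and return zero if the number of operations exceeds a cap $T$.

Because $\tau\ge1$, we have $F(\beta)\le e^{-\epsilon/4}$ for $\beta\le\beta_\st-\epsilon/4$, and $F(\beta)\ge e^{\epsilon/4}$ for $\beta\ge\beta_\st+\epsilon/4$. Consider the $O(\epsilon^{-1}\log\kappa)$ grid points not exceeding $\beta_\st+\epsilon/2$. If their averages are all within $\epsilon/10$ of their means, and together take at most $T$ operations, the output is within $\epsilon/2$ of $\beta_\st$. By Chebyshev's and Markov's inequalities, this fails with probability at most $\epsilon/(2\log\kappa)$ for suitable $N$ and $T$ polynomial in $\kappa/\epsilon$. The error never exceeds $\log\kappa$, so the result follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:root}]
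All implied constants are absolute, and matrix estimates are entrywise. Put $A:=H'(y_\st)$. The bounds on the coefficients and on $y_\st$ give
\[
H(0)=O(B^{-10}),\qquad H'(0)=A+O(B^{-9}),\qquad A=O(B^2).
\]

\emph{An approximate inverse.} Let $\hat A$ be the average of $\lceil B^{28}\rceil$ estimates of $H'(0)$. By Chebyshev's inequality, $\hat A=A+O(B^{-9})$ outside an event of probability $O(B^{-6})$, and then $\hat A^{-1}=A^{-1}+O(B^{-7})$. Let $\hat J$ be $\hat A^{-1}$ with its entries clipped to $[-B,B]$, or zero if $\hat A$ is singular. The deterministic matrix $J:=\E\hat J$ satisfies $J=A^{-1}+O(B^{-5})$.

\emph{A contraction.} Write
\[
g(y):=y-JH(y)=\sum_{\mathbf k}g_{\mathbf k}y^{\mathbf k},
\]
so that $g(y_\st)=y_\st$. Multiplying independent estimates of $J$ and $a_{\mathbf k}$ gives an estimator of each coordinate of $g_{\mathbf k}$ with bound $3B^{|\mathbf k|+2}$. The constant term $-JH(0)$ is $O(B^{-9})$, and the linear part $Id-JH'(0)$ is $O(B^{-3})$.

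Put $r:=B^{-5}$ and take $B_0$ large. By Lemma \ref{lem:coin}(a), at cost $B^{O(1)}t$ we can reduce the bounds to $r/4$ for the constant term and to $1/16$ for the linear coefficients. Let $u_{\mathbf k}$ be the resulting bound for $g_{\mathbf k}$, and put $p_{\mathbf k}:=u_{\mathbf k}r^{|\mathbf k|-1}$ for $\mathbf k\ne0$. For $|\mathbf k|\ge2$ this equals $3B^{7-4|\mathbf k|}$. Hence
\begin{equation}\label{eq:sub}
\sum_{\mathbf k\ne0}|\mathbf k|\,p_{\mathbf k}\le\frac18+O(B^{-1})\le\frac12 .
\end{equation}
This shows that $g$ is $\frac12$-Lipschitz on $[-r,r]^d$. Put $p_0:=1-\sum_{\mathbf k\ne0}p_{\mathbf k}\ge1/2$.

\emph{The estimator.} To estimate coordinate $i$, choose $\mathbf k$ with probability $p_{\mathbf k}$. Estimate coordinate $i$ of $g_{\mathbf k}$, and for each $j$ make $k_j$ independent recursive calls for coordinate $j$. Return the product of all these values divided by $p_{\mathbf k}$.

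By \eqref{eq:sub} the calls form a Galton--Watson tree of expected size at most two. So the procedure halts almost surely and has the stated cost. By induction from the leaves, its output lies in $[-r,r]$. Conditioning on the first choice of $\mathbf k$ shows that the vector $\bar y$ of its means satisfies $\bar y=g(\bar y)$. Since $g$ has at most one fixed point in $[-r,r]^d$, we conclude that $\bar y=y_\st$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
We have $|y_\st|\le B^{-12}\le\gamma$, so $\beta_1\le\beta_\st+4\gamma$. This is an inequality between deterministic numbers. Lemma \ref{lem:coin}(b), applied to $\log\kappa-\hat\beta$, gives a coin of probability
\[
\frac{e^{\beta_1}}{2\kappa}=\frac{e^{3\gamma}}2\,e^{-(\log\kappa-\beta_0)} .
\]
Let each individual flip a Poisson($2\kappa$) number of these coins, and call the simulator once for each success. This generates $\mathcal T_\mu(\beta_1)$ exactly, at cost $\kappa^{O(1)}$ per individual.

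By \eqref{eq:tree} and Lemma \ref{lem:palm}, step 2 is a sampler for
\[
\mathsf A_\mu(d\omega):=\frac{e^{\beta_1\tau}}{16\kappa^2\tau}\,\mathsf R_\mu(d\omega).
\]
The expected number of individuals it generates is at most $\mathsf m(1)+O(1)\int(\E Y_\omega/D)\,d\mathsf m=O(\kappa)$. So it costs $\kappa^{O(1)}$.

Now put $H(y):=F(\beta_0+y)-1=\sum_ka_ky^k$. By \eqref{eq:F}, $H(y_\st)=0$ and $H'(y_\st)=\int\tau\,d\mathsf C\ge1$. Moreover
\[
a_k+\I[k=0]=\int16\kappa^2\,\tau e^{-3\gamma\tau}\,\frac{\tau^k}{k!}\,s(\bar\omega)\,\mathsf A_\nu(d\omega),
\]
and the factor in front of $s(\bar\omega)$ is at most $16\kappa^2\gamma^{-k-1}$. One run of step 2 and one simulator call therefore estimate $a_k$ with bound $B^{k+1}$, a failed run contributing zero to the integral. Lemma \ref{lem:root} gives an estimator $\hat y$ of $y_\st$ with bound $B^{-5}\le\gamma$ and cost $\kappa^{O(1)}$. The sum $\hat\beta+\hat y$ is the required estimator of $\beta_\st$.

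In step 3, $(\gamma-\hat y)\tau$ lies in $[0,2\gamma\tau]$, so Lemma \ref{lem:coin}(b) supplies the second coin. Because of the first thinning, the expected number of calls to $\hat y$ is at most $2(\gamma\tau)^2e^{-\gamma\tau}=O(1)$. The output law is
\[
\gamma\tau\,e^{(y_\st-2\gamma)\tau}\mathsf A_\mu(d\omega)=c\,e^{(\beta_\st+\gamma)\tau}\,\mathsf R_\mu(d\omega).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:alpha}}\label{app:alpha}
Constants in this proof depend only on those in \textbf{(R)}. Write $\E_\alpha$ for expectation under $\mathsf C_\alpha$. By \eqref{eq:cyc}, $\theta(\alpha)$ is the unique solution of $\int e^{\alpha\Sigma+\theta\tau}s(\bar\omega)\,d\mathsf R_\nu=1$. Since $\E_\alpha e^{4\gamma\tau}\le4\kappa^2$ and $|\Sigma|\le2\tau$, the implicit function theorem shows that $\theta$ is smooth, with
\[
\theta'=-\frac{\E_\alpha\Sigma}{\E_\alpha\tau},\qquad -\theta''=\frac{\E_\alpha(\Sigma+\theta'\tau)^2}{\E_\alpha\tau}.
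\]
The last numerator is at least $\sigma$. So $|\theta'|\le2$, and $-\theta''$ lies between two positive constants. As $\theta'(\alpha_\st)=0$, the root $\alpha_\st$ is unique and
\begin{equation}\label{eq:drift}
C^{-1}|\alpha-\alpha_\st|\le|\E_\alpha\Sigma|\le C|\alpha-\alpha_\st| .
\end{equation}

Fix $\epsilon>0$. For any given $\alpha\in[\alpha_-,\alpha_+]$ we can draw from $\mathsf C_\alpha$, as in the proof of Theorem \ref{thm:main}. On a fine grid in this interval, estimate $\E_\alpha\Sigma$ by sample means, and let $\hat\alpha$ be a grid point where the absolute value of the estimate is smallest. By \eqref{eq:drift} and Chebyshev's inequality, we can choose the grid and the sample size, depending only on $\epsilon$ and the constants, so that $\E|\hat\alpha-\alpha_\st|\le\epsilon$.

Put $\alpha_0:=\E\hat\alpha\in[\alpha_-,\alpha_+]$. Lemma \ref{lem:coin}(b) gives $e^{-\alpha_0(1-U(x))}$-coins, and hence a split simulator for $Q_{\alpha_0}$. Proposition \ref{prop:path} and one more simulator call then give a sampler for $c\,e^{\gamma\tau}\mathsf C_{\alpha_0}$. Define
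\[
H(y_1,y_2):=\Bigl(\E_{\alpha_0}e^{y_1\tau+y_2\Sigma}-1,\ \E_{\alpha_0}\bigl[\Sigma\,e^{y_1\tau+y_2\Sigma}\bigr]\Bigr).
\]
By \eqref{eq:cyc} and \eqref{eq:drift}, $H$ vanishes at $y_\st:=(\theta(\alpha_\st)-\theta(\alpha_0),\,\alpha_\st-\alpha_0)$, and $|y_\st|\le2\epsilon$. The Jacobian there is
\[
\begin{pmatrix}\E_{\alpha_\st}\tau&0\\ \E_{\alpha_\st}[\tau\Sigma]&\E_{\alpha_\st}\Sigma^2\end{pmatrix}.
\]
Its entries are bounded and its diagonal entries are at least $1$ and $\sigma$, so its inverse is bounded.

One run of the sampler estimates a coefficient of $H$ with index $\mathbf k$ by a quantity of absolute value at most
\[
1+2c^{-1}\tau e^{-\gamma\tau}\,\frac{\tau^{k_1}(2\tau)^{k_2}}{k_1!\,k_2!}\le1+c^{-1}(6/\gamma)^{|\mathbf k|+1}.
\]
These bounds do not depend on $\epsilon$. Choose $B\ge B_0$ so that conditions 1 and 3 of Lemma \ref{lem:root} hold and $B^{-5}\le\alpha_-/2$. Then take $\epsilon=B^{-12}/2$. The lemma gives an estimator $\hat y_2$ of $\alpha_\st-\alpha_0$, and $\hat\alpha+\hat y_2$ is the required estimator of $\alpha_\st$. By Lemma \ref{lem:coin}(b) again, it gives a split simulator for $Q_{\alpha_\st}$ of bounded cost. \qed

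\subsection{Auxiliary results and proofs of Theorem \ref{thm:cond} and Corollary \ref{cor:est}}

From now on $\alpha=\alpha_\st$, $\theta=\theta(\alpha_\st)$, and cycles have law $\mathsf C_\alpha$. Call a cycle \emph{regular} if its length is $\ell$. A cycle is regular with probability at least $\sigma/(2\ell)^2$. Given that it is, its sum is bounded by $2\ell$ and has variance $\varsigma^2\ge\sigma$. Let $W_k$ be the centered sum of $\Sigma$ over $k\ge1$ independent regular cycles. The Berry--Esseen theorem gives, for every interval $I$,
\begin{equation}\label{eq:BE}
\bigl|\mathbb P(W_k\in I)-\mathcal N(0,k\varsigma^2)(I)\bigr|\le C/\sqrt k .
\end{equation}
Summing over unit intervals, and setting $W_0=0$, we get
\begin{equation}\label{eq:anti}
\sup_{t\in\mathbb R}\E\,w(t+W_k)\le C/\sqrt{k+1},\qquad k\ge0 .
\end{equation}

Fix $\omega'$ and $\omega''$ in step 2 of Algorithm \ref{alg:two}, with $n\ge0$. Let $\Xi$ be the weighted collection of pairs $(i,\text{window }i)$. Its mean measure is counting measure on $\{0,\dots,m-1\}$ times
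\begin{equation}\label{eq:win}
w(S_m)\,\I[\text{total length}=n]\sum_{k\ge0}\mathsf C_\alpha^{\otimes k}.
\end{equation}
By independence of the cycles, \eqref{eq:palm} holds with the following variable $Y$. Keep the given window at positions $i+1,\dots,i+k$, draw fresh cycles at all other positions, and add up the weights of all windows.

\begin{lem}\label{lem:window}
There is a constant $C_1\ge1$, computable from $\kappa$, $\sigma$, $\ell$ and $\alpha_-$, such that $\E Y\le C_1\sqrt m\,\tau'\tau''$ for every given window.
\end{lem}

\begin{proof}
Extend the fresh cycles to an infinite sequence, and give weight zero to windows that do not exist. Fix $j\ne i$ and put $d:=|j-i|\wedge n$. If window $j$ exists, it contains a run of fresh cycles which starts at a deterministic position and has total length at least $d$. There are three cases.
\begin{itemize}
\item If $j<i$, the run starts at $j+1$. It either consists of $i-j$ cycles or fills the window.
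\item If $i<j\le i+k$, the run starts at $i+k+1$. Its total length equals that of the $j-i$ discarded cycles.
\item If $j>i+k$, the run is the whole window.
\end{itemize}

Let $u:=\lfloor d/(2\E_\alpha\tau)\rfloor$. In each case the first $u$ cycles from the starting position are fresh. By Chebyshev's inequality, outside an event of probability $C/(d+1)$, their total length is at most $d$ and at least $d/C$ of them are regular. (This is trivial for bounded $d$.) In that case they all lie in window $j$ if it exists.

Condition on all lengths, which determine whether the window exists and which cycles it contains. Condition also on all cycles except the regular ones among these $u$. Then \eqref{eq:anti} shows that window $j$ has expected weight at most $C/\sqrt{d+1}$. Since $w\le1$ and $n+1\le m$,
\[
\E Y\le1+2C\sum_{l=1}^m\frac1{\sqrt{(l\wedge n)+1}}\le\frac{(1+6C)\,m}{\sqrt{n+1}} .
\]
Finally $m=n+\tau'+\tau''-1\le(n+1)\tau'\tau''$. All the constants come from the Berry--Esseen theorem, Chebyshev's inequality and $\E_\alpha e^{4\gamma\tau}\le4\kappa^2$, so they are computable as claimed.
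\end{proof}

\begin{lem}\label{lem:lower}
Let $\overline{\mathbb P}_x$ be the law of the chain with kernel $P_\st^{\alpha}$ started at $x$. There are constants $L$ and $L'$ such that for all large $m$,
\[
\overline{\mathbb P}_x\bigl(0<S_m\le L',\ V(X_m)\le L\bigr)\ge\frac1{2\sqrt m}.
\]
\end{lem}

\begin{proof}
Represent the chain by an initial piece and independent cycles, as in Proposition \ref{prop:rep}. Let $k$ be the number of regular cycles that precede the piece containing time $m$. Let $\mathcal G$ be generated by the initial piece, all lengths, and all cycles other than these $k$. Then $X_m$ and $k$ are $\mathcal G$-measurable, and $S_m=\bar S+W$, where $\bar S$ is $\mathcal G$-measurable and $W$ has the conditional law of $W_k$. We need three facts.

First, $k/m$ converges to a positive constant, by the law of large numbers.

Second, $\bar S/\sqrt m$ is tight. Indeed the cycle sums are centered, by \eqref{eq:drift}, and have finite variance. So their first $m$ partial sums are uniformly $O(\sqrt m)$ in probability, by Kolmogorov's inequality. The same is true of the lengths of the first $m$ cycles. Hence $S_m/\sqrt m$ is tight, and $\E W^2\le\varsigma^2m$.

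Third, $V(X_m)$ is tight. By decomposing over the start of the cycle containing time $m$, the probability that $V(X_m)>L$ is at most the probability that the initial piece is longer than $m$, plus the expected number of states with $V>L$ in one cycle.

So for some $L$ and all large $m$, the $\mathcal G$-measurable event
\[
\{k\ge m/L,\ |\bar S|\le L\sqrt m,\ V(X_m)\le L\}
\]
has probability at least $1/2$. On this event, for $L'\le\sqrt m$, \eqref{eq:BE} gives
\[
\overline{\mathbb P}_x(0<S_m\le L'\mid\mathcal G)\ge\frac{c_2L'-C}{\sqrt k},
\]
where $c_2>0$ depends only on $L$ and $\varsigma$. Take $L'=(C+1)/c_2$ and use $k\le m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
\emph{Implementation.} Apply Proposition \ref{prop:path} to $Q_\alpha$, by Theorem \ref{thm:alpha}, and thin by $e^{\alpha(U(\bar\omega)-1)}$. This gives a sampler of bounded cost for $c\,e^{\gamma\tau}\mathsf T_\mu$. The samplers in steps 1 and 2(a) are thinnings of it, since $\gamma\tau\le e^{\gamma\tau}$ and $c_1\sqrt m\le c\,e^{\gamma(m+1)}$. The coin in step 3 comes from Lemma \ref{lem:coin}(b), because the estimator of $\alpha$ is at least $\alpha_-/2$. It costs $O(m)$, as $0<S_m\le2m$.

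The $2m$ cycles cost $O(m)$. All windows and their weights are found in one sweep through the cumulative lengths and sums. So $\Xi$ and each copy of $Y$ cost $O(m)$, and by Lemma \ref{lem:palm} a whole trial costs $O(m)$.

\emph{The law of a trial.} On paths $(x_0,\dots,x_m)$ with $x_0=x$, define
\[
\mathsf K_m:=e^{\alpha\Sigma+(m+1)\theta}\,K(x,dx_1)\cdots K(x_{m-1},dx_m).
\]
Expand each factor $K=s\otimes\nu+R$. The term with no regeneration is $\mathsf K_m':=\I[\tau=m+1]\,\mathsf T_x$. The sum $\mathsf K_m''$ of the other terms is the image under concatenation of
\[
\sum_{k\ge0}\bigl(s(\bar\omega)\mathsf T_x\bigr)\otimes\mathsf C_\alpha^{\otimes k}\otimes\mathsf T_\nu,
\]
restricted to total length $m+1$.

Step 1 samples $c_1\sqrt m\,w(S_m)\mathsf K_m'$. Given $\omega'$ and $\omega''$, Lemmas \ref{lem:palm} and \ref{lem:window} show that step 2(c) samples \eqref{eq:win} multiplied by
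\[
\frac m{4D}=\frac{\sqrt m}{4C_1\tau'\tau''}.
\]
The factor $\tau'\tau''$ cancels against step 2(a), so step 2 samples $c_1\sqrt m\,w(S_m)\mathsf K_m''$. After step 3 the trial is therefore a sampler for
\begin{equation}\label{eq:trial}
\frac{c_1\sqrt m}2\,\frac{e^{-\alpha S_m}\I[S_m>0]}{V(x_m)}\,\mathsf K_m
=\frac{c_1\sqrt m\;e^{\alpha(U(x)-\delta)+(m+1)\theta}}{2\,b^mV(x)}\;\I[S_m>0]\;\mathbb P_x .
\end{equation}
The prefactor on the right does not depend on the path. This proves exactness.

\emph{The number of trials.} On the first $m$ steps,
\[
\frac{d\overline{\mathbb P}_x}{d\mathsf K_m}=\frac{\lambda_\alpha\,e^{\alpha(1-U(x_m))}\,h_\alpha(x_m)}{h_\alpha(x)}\le\frac{\kappa e^{2\alpha}}{h_\alpha(x)} .
\]
By Lemma \ref{lem:lower}, for large $m$ the mass $p_m$ of the left side of \eqref{eq:trial} satisfies
\[
p_m\ge\frac{c_1\,h_\alpha(x)\,e^{-\alpha(L'+2)}}{4\kappa L}.
\]
For each of the finitely many other $m$ with $\pi_m(\delta)>0$, the right side of \eqref{eq:trial} shows that $p_m>0$. So the expected number $1/p_m$ of trials is bounded in $m$.
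\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
By \eqref{eq:trial}, $\pi_m(\delta)$ is a known multiple of
\[
p_m\cdot e^{-\alpha(U(x)-\delta)}\cdot\bigl(\lambda_\alpha e^{\alpha(1-\delta)}\bigr)^{m+1}.
\]
One trial is a $p_m$-coin, and $p_m$ is bounded below. For $|t|\le2$, Lemma \ref{lem:coin}(b) gives an $e^{t\alpha-4\alpha_+}$-coin, and Theorem \ref{thm:alpha} gives a $\lambda_\alpha$-coin. Estimate the first two factors by one rescaled coin each. Estimate each of the other $m+1$ factors by an average of $m$ rescaled coins, all independently. The product is non-negative and unbiased, and it costs $O(m^2)$. Its relative second moment is at most $C(1+C/m)^{m+1}$.

For the converse take $\mathsf X=\{-1,1\}$, $U(x)=x$, $\delta=1/2$, $V=1$, $b=1$, $s=1$ and $R=0$, so that the steps are independent with law $\nu$. Compare $\nu\{1\}=1/2$ with $\nu\{1\}=1/2+2/m$. For large $m$ both satisfy \textbf{(R)} with the same fixed constants. On $\{S_m>0\}$ the likelihood ratio of the second law to the first is at least
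\[
(1+4/m)^{3m/4}(1-4/m)^{m/4}\longrightarrow e^2>4 .
\]
A procedure as in the statement therefore distinguishes the two laws with error probabilities at most $1/4$. The relative entropy between its two transcripts must then be bounded below by a positive constant. Only draws from $\nu$ carry information, and each contributes $O(m^{-2})$. By Wald's identity, the expected number of draws is of order at least $m^2$.
\end{proof}

\end{document}
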